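# Connectedness and Trivial Shape in Set Optimization without Strict Convexity

Claude

*Autonomous unpublished manuscript*

We study set optimization problems for the lower and upper set less relations, with a compact convex feasible set and a cone-compact valued objective. For every closed convex ordering cone, we prove that the set of minimal solutions is connected if the objective is natural quasi cone-convex, satisfies a one-sided cone-continuity condition and, for the upper relation, has cone-convex values. No strict convexity is required, and the cone need not be solid or pointed. If the objective is also cone-continuous, the solution set has trivial shape and the family of minimal values is contractible. The same conclusions hold for cone-continuous semistrictly quasi cone-convex objectives when the cone is closed and solid. For solid cones, the set of weak minimal solutions has trivial shape under quasi cone-convexity and one-sided cone-continuity. We also treat objectives with compact level sets, and give examples showing the role of the assumptions.

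*Keywords:* Set optimization, connectedness, trivial shape, minimal solution, set less relations, scalarization.

*2020 Mathematics Subject Classification:* 49J53, 90C29, 54C56.

## 1. Introduction

In set optimization, feasible points are compared through an order relation between their image sets, most often the lower or the upper set less relation. These relations can be described by real functions, such as the extension to sets of the Gerstewitz function given by Hernández and Rodríguez-Marín [10]. The minimizers of such a function are weak minimal solutions, so scalarization is a natural way to prove that the weak solution set is connected. The minimizers need not be minimal solutions, however. The usual remedy is a strict convexity assumption, which forces the two solution sets to coincide.

In vector optimization, Warburton [19] and Helbig [9] proved the connectedness of weakly efficient sets of quasiconvex problems, and Warburton showed that the efficient set may be disconnected. Peleg [16] and Luc [15] obtained contractibility results for efficient frontiers of convex sets. Benoist [1, 2] proved connectedness and contractibility of the efficient frontier for finitely many continuous semistrictly quasiconvex objectives; see also Huy and Yen [11]. Popovici [17] studied set-valued extensions with the vector criterion.

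With the set criterion, Han, Wang and Huang [8] proved arcwise connectedness under strictly natural quasi cone-convexity, and Han [6] studied approximate solutions. Jiménez [13, Theorems 3.9–3.12] considered a solid pointed cone, a compact convex feasible set and a cone-continuous objective with cone-compact values, which are also cone-convex in the case of the upper relation. He proved that the weak minimal solutions form a connected set under natural quasi cone-convexity, and that the minimal solutions do so under its strict version. Chen and Han [4] obtained contractibility on compact starshaped sets under strict quasi cone-convexlikeness, which again makes every weak minimal solution minimal.

In this paper we remove strictness from the theorems of [13] on minimal solutions, for every closed convex cone (Theorem 3.5). We also remove solidness, pointedness and one half of the continuity assumption, and we replace compactness of the feasible set by compactness of level sets. If the full continuity assumption is kept, we obtain trivial shape, which excludes holes of every dimension, and contractibility of the family of minimal values. The same proof extends Benoist's theorems to both set relations and to closed solid cones in normed spaces. For weak minimal solutions on a compact convex set, we obtain trivial shape under weaker assumptions than those giving connectedness in [13] (Theorem 3.4). The main tool is Proposition 3.3, which selects minimal solutions in an upper continuous way by solving countably many scalar problems in succession.

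## 2. Preliminaries

Let $X,Y$ be real normed spaces, let $S\subset X$ be nonempty and convex, and let $K\subsetneq Y$ be a convex cone containing $0$. The cone is assumed to be closed, or *solid* (that is, $\operatorname{int}K\ne\emptyset$), only when this is stated. For nonempty $A,B\subset Y$ we write
$$A\le^l B\iff B\subset A+K,\qquad A\le^u B\iff A\subset B-K.$$
If $K$ is solid, $\ll^l$ and $\ll^u$ are defined in the same way with $\operatorname{int}K$ in place of $K$.

We fix $j\in\{l,u\}$ and put $K_l=K$, $K_u=-K$. For a convex cone $C$, a set $A$ is *$C$-convex* if $A+C$ is convex. It is *$C$-compact* if every cover of $A$ by sets $U_\alpha+C$, with $U_\alpha$ open, has a finite subcover. **Throughout, $F:S\rightrightarrows Y$ has nonempty $K_j$-compact values.**

**Definition 2.1.** [5] The map $F$ is *$C$-upper continuous* ($C$-u.c.) if, for each $x_0\in S$ and each open $U\supset F(x_0)$, one has $F(x)\subset U+C$ for all $x\in S$ near $x_0$. It is *$C$-lower continuous* ($C$-l.c.) if, for each $x_0\in S$ and each open $U$ meeting $F(x_0)$, the set $F(x)$ meets $U-C$ for all $x\in S$ near $x_0$. It is *$C$-continuous* if both properties hold.

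We call $F$ *$l$-semicontinuous* if it is $K$-u.c., and *$u$-semicontinuous* if it is $(-K)$-l.c.

Thus $j$-semicontinuity is one half of $K_j$-continuity. For a single-valued map and $K=\mathbb R^m_+$, it means that the components are lower semicontinuous. A set-valued map $M$ between topological spaces is called *u.c.* if $\{p:M(p)\subset U\}$ is open for every open $U$.

**Definition 2.2.** In the following conditions, $x_1,x_2\in S$ and $t\in(0,1)$ are arbitrary, $x_t=(1-t)x_1+tx_2$, and $A$ ranges over the sets $F(y)+q$ with $y\in S$, $q\in Y$. The map $F$ is

- (i) *natural quasi $\le^j$-convex* if $F(x_t)\le^j(1-\lambda)F(x_1)+\lambda F(x_2)$ for some $\lambda\in[0,1]$;
- (ii) *quasi $\le^j$-convex* if $F(x_1)\le^jA$ and $F(x_2)\le^jA$ imply $F(x_t)\le^jA$;
- (iii) *semistrictly quasi $\le^j$-convex*, for $K$ solid, if it is quasi $\le^j$-convex, and $F(x_1)\le^jA$ and $F(x_2)\ll^jA$ imply $F(x_t)\ll^jA$.

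Condition (iii) is modelled on the explicit cone-quasiconvexity of [17]. For $K=\mathbb R^m_+$, it holds for every single-valued map whose components are quasiconvex and semistrictly quasiconvex. We give a name to the convexity assumption of [13, Theorems 3.9 and 3.11]:

**(N)** $F$ is natural quasi $\le^j$-convex and, if $j=u$, its values are $(-K)$-convex.

Condition (N) implies quasi $\le^j$-convexity; see [13, Proposition 2.10].

**Definition 2.3.** A point $x\in S$ is a *minimal solution*, written $x\in\operatorname{Min}_j(F,S)$, if $z\in S$ and $F(z)\le^jF(x)$ imply $F(x)\le^jF(z)$. For $K$ solid, the set $\operatorname{wMin}_j(F,S)$ of *weak minimal solutions* is defined in the same way with $\ll^j$.

We now introduce the scalarization. If $K$ is solid, fix $e\in\operatorname{int}K$ and let $\xi(v)=\inf\{t\in\mathbb R:v\in te-K\}$ be the Gerstewitz function. Otherwise, let $\xi(v)=d(v,-K)$. In both cases $\xi$ is finite, sublinear and Lipschitz, say with constant $\ell$, and $\{\xi\le0\}=-\operatorname{cl}K$. In particular, $\xi$ is $K$-increasing. In the solid case, $\{\xi<0\}=-\operatorname{int}K$ and $\xi(v+te)=\xi(v)+t$; see [5, Section 2.3]. For $x,y\in S$, put
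$$\phi(x,y)=\begin{cases}\displaystyle\sup_{b\in F(y)}\ \inf_{a\in F(x)}\xi(a-b)&\text{if }j=l,\\[2mm] \displaystyle\sup_{a\in F(x)}\ \inf_{b\in F(y)}\xi(a-b)&\text{if }j=u.\end{cases}$$
The next three lemmas are essentially known for closed solid cones (see [4, 7, 10]). We include proofs that cover our setting.

**Lemma 2.4.**

- (i) *The infima and suprema defining $\phi$ are attained. Moreover, $\phi(x,x)=0$ and*
$$\phi(x,z)\le\phi(x,y)+\phi(y,z)\qquad\text{for all }x,y,z\in S.\tag{1}$$
- (ii) *If $K$ is closed, then $F(x)\le^jF(y)$ if and only if $\phi(x,y)\le0$.*
- (iii) *Let $K$ be solid and $c\in\mathbb R$. Then $F(x)\ll^jF(y)+ce$ if and only if $\phi(x,y)<c$. Also, $F(x)\le^jF(y)+ce$ implies $\phi(x,y)\le c$, and the converse holds if $K$ is closed.*

**Proof.** A continuous $C$-increasing function $h:Y\to\mathbb R$ attains its infimum on a nonempty $C$-compact set $A$. Otherwise, the open sets $\{h>c\}=\{h>c\}+C$, with $c>\inf_Ah$, would cover $A$ without a finite subcover. Apply this with $C=K_j$, first to the function under the inner infimum and then to the negative of that infimum. Both are Lipschitz and $K_j$-increasing in the relevant variable. This proves attainment, and (ii) and (iii) follow from the properties of $\xi$.

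Subadditivity of $\xi$ gives (1). Choosing $a=b$ gives $\phi(x,x)\le0$, while (1) gives $\phi(x,x)\le2\phi(x,x)$. □

It follows that
$$\rho(x,y):=\max\{\phi(x,y),\phi(y,x)\}$$
is a pseudometric on $S$, and that
$$|\phi(x,y)-\phi(x',y')|\le\rho(x,x')+\rho(y,y').\tag{2}$$
We write $[x]=\{z\in S:\rho(z,x)=0\}$. Topological notions in $S$ refer to the norm unless $\rho$ is mentioned.

**Lemma 2.5.** *If $F$ is $j$-semicontinuous, then $\limsup_{x\to x_0}\phi(x_0,x)\le0$ for every $x_0\in S$. Consequently, $\phi(\cdot,y)$ is lower semicontinuous and $\phi(y,\cdot)$ is upper semicontinuous for every $y\in S$. If $F$ is $K_j$-continuous, then $\rho(x,x_0)\to0$ as $x\to x_0$.*

**Proof.** Let $\mathbb B$ be the open unit ball of $Y$ and let $\varepsilon>0$. The properties of $\xi$ give
$$\phi(x,y)\le\ell\varepsilon\quad\text{whenever}\quad\begin{cases}F(y)\subset F(x)+\varepsilon\mathbb B+K&(j=l),\\ F(x)\subset F(y)+\varepsilon\mathbb B-K&(j=u).\end{cases}\tag{3}$$
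If $F$ is $K_j$-u.c., then $F(x)\subset F(x_0)+\varepsilon\mathbb B+K_j$ for $x$ near $x_0$.

If $F$ is $K_j$-l.c., cover $F(x_0)$ by finitely many sets $a_i+\varepsilon\mathbb B+K_j$ with $a_i\in F(x_0)$. For $x$ near $x_0$, all the $a_i$ lie in $F(x)+\varepsilon\mathbb B+K_j$. Hence $F(x_0)\subset F(x)+2\varepsilon\mathbb B+K_j$.

For $j=l$, by (3), the first of these two inclusions bounds $\phi(x_0,x)$ and the second bounds $\phi(x,x_0)$. For $j=u$ their roles are exchanged. The assertions on $\phi(\cdot,y)$ and $\phi(y,\cdot)$ follow from (1). □

**Lemma 2.6.** (i) *Assume (N). For $x_1,x_2\in S$ and $t\in[0,1]$ there is $\lambda\in[0,1]$ such that*
$$\phi((1-t)x_1+tx_2,y)\le(1-\lambda)\phi(x_1,y)+\lambda\phi(x_2,y)\qquad\text{for all }y\in S.\tag{4}$$
(ii) *If (N) holds, or if $K$ is solid and $F$ is quasi $\le^j$-convex, then every $\phi(\cdot,y)$ is quasiconvex.*

**Proof.** (i) We may assume $0<t<1$. Put $z=(1-t)x_1+tx_2$ and take $\lambda$ from Definition 2.2(i).

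Let $j=l$ and $b\in F(y)$. Choose $a_i\in F(x_i)$ with $\xi(a_i-b)\le\phi(x_i,y)$, and then $a\in F(z)$ with $(1-\lambda)a_1+\lambda a_2\in a+K$. Since $\xi$ is convex and $K$-increasing, $\xi(a-b)$ is at most the right side of (4).

Let $j=u$ and $a\in F(z)$. Choose $a_i\in F(x_i)$ with $a\in(1-\lambda)a_1+\lambda a_2-K$, and $b_i\in F(y)$ with $\xi(a_i-b_i)\le\phi(x_i,y)$. As $F(y)-K$ is convex, there is $b\in F(y)$ with $(1-\lambda)b_1+\lambda b_2\in b-K$. The same bound for $\xi(a-b)$ follows.

(ii) Under (N), use (4). In the other case, Lemma 2.4(iii) shows that $\{\phi(\cdot,y)<c\}$ is the increasing union, over $c'<c$, of the convex sets $\{x\in S:F(x)\le^jF(y)+c'e\}$. □

**Definition 2.7.** The map $F$ is *inf-compact* if $\{x\in S:\phi(x,y)\le c\}$ is compact for all $y\in S$ and $c\in\mathbb R$.

By Lemma 2.5, every $j$-semicontinuous map on a compact set $S$ is inf-compact.

Let $P$ be a topological space. We call $g:P\times S\to\mathbb R$ *admissible* if all sublevel sets of each $g(p,\cdot)$ are compact and convex, and
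$$\sup_{z\in S}|g(p',z)-g(p,z)|\to0\qquad\text{as }p'\to p,\text{ for every }p\in P.$$
We then put
$$m_g(p)=\min_{z\in S}g(p,z),\qquad L_g(p)=\{z\in S:g(p,z)\le0\}.$$

**Lemma 2.8.** *If $g$ is admissible, then $m_g$ is continuous and $L_g$ is u.c. Moreover, $p\mapsto\operatorname{argmin}_Sg(p,\cdot)$ is u.c. with nonempty compact convex values.*

**Proof.** The minimum exists by compactness of the sublevel sets, and its continuity follows from uniform convergence. Let $U\supset L_g(p)$ be open. The compact sets $\{g(p,\cdot)\le\delta\}$ decrease to $L_g(p)$ as $\delta\downarrow0$, so one of them, with $\delta>0$, lies in $U$. This set contains $L_g(p')$ for $p'$ near $p$. For the last assertion, apply this to $g-m_g$. □

**Definition 2.9.** A nonempty set $E\subset X$ has *trivial shape* if, for every open set $U\supset E$ of $X$, the inclusion $E\to U$ is homotopic to a constant map.

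Such a set is connected, whereas a circle is connected but does not have trivial shape. For compact $E$ this is the usual notion of shape theory. In that case it is equivalent to $E$ being homeomorphic to the intersection of a decreasing sequence of compact absolute retracts [12], and it implies that $E$ has the Čech cohomology of a point.

The first part of the next lemma is standard (see [5, Section 2.5]). The second uses the approximate selection method of Cellina [3].

**Lemma 2.10.**

- (i) *If $M:[0,1]\rightrightarrows X$ is u.c. with nonempty compact convex values, then $M([0,1])$ is compact and connected.*
- (ii) *Let $\emptyset\ne E\subset X$ and let $U\subset X$ be open. Let $M:E\times[0,1]\rightrightarrows U$ be u.c. with nonempty compact convex values. Suppose there is $x_0$ such that $x\in M(x,0)$ and $x_0\in M(x,1)$ for all $x\in E$. Then the inclusion $E\to U$ is homotopic to a constant map.*

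**Proof of (ii).** Put $P=E\times[0,1]$. For each $q\in P$, choose an open convex set $C_q$ with $M(q)\subset C_q\subset U$, and an open neighbourhood $N_q$ of $q$ with $M(N_q)\subset C_q$. Since $P$ is metrizable, it has a locally finite cover by nonempty open sets $O_i$ such that, for each $p$, the union of those $O_i$ containing $p$ lies in a single $N_q$.

Take a partition of unity $(\pi_i)$ subordinate to $(O_i)$ and points $z_i\in M(O_i)$. The map $h=\sum_i\pi_iz_i$ is continuous, and for each $p$ some $C_q$ contains both $h(p)$ and $M(p)$. Hence $h$ takes values in $U$, and the segments from $x$ to $h(x,0)$ and from $h(x,1)$ to $x_0$ lie in $U$. Concatenating the first segment, the path $h(x,\cdot)$ and the second segment gives the homotopy. □

## 3. Connectedness and trivial shape

We first prove a selection result for minimal solutions, and then turn to the two solution sets. For minimal solutions we assume that $K$ is closed and that one of the following conditions holds:

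**(A)** $F$ satisfies (N) and is $j$-semicontinuous.

**(B)** $K$ is solid, and $F$ is semistrictly quasi $\le^j$-convex and $K_j$-continuous.

The first lemma will show that countably many scalar functions determine the order on $S$. It requires neither continuity of $F$ nor separability of $Y$.

**Lemma 3.1.** *If $F$ is $j$-semicontinuous and inf-compact, there is a sequence $(w_n)_{n\ge1}$ in $S$ such that every point of $S$ is a $\rho$-limit of a subsequence of $(w_n)$.*

**Proof.** The metric space $S$ is a countable union of compact sets, so it has a countable base. By Lemma 2.5, for $k\ge1$ and $x\in S$ we can choose a member $V_k(x)$ of this base which contains $x$ and on which $\phi(x,\cdot)<1/k$. If $V_k(x)=V_k(y)$, then both $\phi(x,y)$ and $\phi(y,x)$ are less than $1/k$, so $\rho(x,y)<1/k$.

For each $k$ and each set $V$ in the range of $V_k$, choose one point $x$ with $V_k(x)=V$. These points form a countable $\rho$-dense set. List each of them infinitely often. □

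We call a function $h:S\to\mathbb R$ *elementary* if
$$h(z)=\max_{1\le i\le m}\big(\phi(z,y_i)-c_i\big)$$
for finitely many $y_i\in S$ and $c_i\in\mathbb R$. By (1), such a function satisfies
$$h(z)-h(x)\le\phi(z,x)\qquad\text{for all }x,z\in S.\tag{5}$$

The next lemma takes the place of strict convexity. In case (A), it rests on the link between natural quasiconvexity and convexlikeness, which goes back to Tanaka and Kuroiwa (see [14, 18]).

**Lemma 3.2.** *Let $K$ be closed and assume (A) or (B). Let $h$ be elementary, and let $x,\bar x\in S$ satisfy $h(x)\le0$ and $h(\bar x)<0$. Then, for every $\varepsilon>0$, there is $z\in S$ with $h(z)<0$ and $\phi(z,x)<\varepsilon$.*

**Proof.** Put $z_t=(1-t)x+t\bar x$.

Assume (A), and let $R$ be the set of pairs $(t,\lambda)\in[0,1]^2$ such that
$$\phi(z_t,y)\le(1-\lambda)\phi(x,y)+\lambda\phi(\bar x,y)\qquad\text{for all }y\in S.$$
The set $R$ is compact by Lemma 2.5, and it contains $(0,0)$ and $(1,1)$. Each section $R_t=\{\lambda:(t,\lambda)\in R\}$ is an interval, since the inequalities are affine in $\lambda$. It is nonempty by Lemma 2.6(i).

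Fix $\mu\in(0,1)$ with $\mu\phi(\bar x,x)<\varepsilon$. The sets
$$\{t:R_t\cap[0,\mu]\ne\emptyset\}\quad\text{and}\quad\{t:R_t\cap[\mu,1]\ne\emptyset\}$$
are closed, nonempty and cover $[0,1]$. They therefore have a common point $t$, and then $\mu\in R_t$. Consequently,
$$h(z_t)\le(1-\mu)h(x)+\mu h(\bar x)<0,\qquad\phi(z_t,x)\le\mu\phi(\bar x,x)<\varepsilon.$$

Assume (B). By Lemma 2.4(iii), $F(x)\le^jF(y_i)+c_ie$ and $F(\bar x)\ll^jF(y_i)+c_ie$ for every $i$. Hence $h(z_t)<0$ for all $t\in(0,1)$. By Lemma 2.5, $\phi(z_t,x)\to0$ as $t\downarrow0$. □

We now construct the selection. Working with slightly relaxed sections, and treating the objectives one after another, are ideas familiar from the finite-dimensional theory [2, 11, 16]. Here they are applied to infinitely many scalarizations, and the limit is taken in the decision space.

**Proposition 3.3.** *Let $K$ be closed, let $F$ be inf-compact, and assume (A) or (B). Let $g:P\times S\to\mathbb R$ be admissible, with $g(p,\cdot)$ elementary and $m_g(p)<0$ for all $p\in P$. Then there is an u.c. map $M:P\rightrightarrows S$ with nonempty compact convex values such that, for all $p\in P$,*
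$$M(p)\subset L_g(p)\cap\operatorname{Min}_j(F,S),\qquad M(p)=[x]\quad\text{for every }x\in M(p).$$

**Proof. Step 1. Successive minimization.** Take $(w_n)$ from Lemma 3.1. Starting with $g_0=g$, we construct functions $g_n$ satisfying the same hypotheses as $g$. Write $L_n=L_{g_n}$. Given $g_{n-1}$, define
$$v_n(p)=\min\{\phi(z,w_n):z\in L_{n-1}(p)\}.$$
The minimum exists because $L_{n-1}(p)$ is nonempty and compact and $\phi(\cdot,w_n)$ is lower semicontinuous.

We claim that $v_n$ is continuous. Fix $p$ and $\varepsilon>0$. The open set $\{\phi(\cdot,w_n)>v_n(p)-\varepsilon\}$ contains $L_{n-1}(p)$. By Lemma 2.8, it contains $L_{n-1}(p')$ for $p'$ near $p$, and so $v_n(p')>v_n(p)-\varepsilon$.

For the other inequality, let $x$ attain $v_n(p)$ and apply Lemma 3.2 to $h=g_{n-1}(p,\cdot)$. Together with (1), this gives a point $z$ with
$$g_{n-1}(p,z)<0,\qquad\phi(z,w_n)<v_n(p)+\varepsilon.\tag{6}$$
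The first inequality persists for $p'$ near $p$. Thus $z\in L_{n-1}(p')$ and $v_n(p')<v_n(p)+\varepsilon$, which proves the claim.

Now put
$$g_n(p,z)=\max\Big\{g_{n-1}(p,z),\ \phi(z,w_n)-v_n(p)-\frac1n\Big\}.$$
This function is elementary in $z$. It is admissible by the continuity of $v_n$, inf-compactness and Lemma 2.6(ii). Finally, (6) with $\varepsilon=1/n$ gives $m_{g_n}(p)<0$. This completes the induction.

**Step 2. The limit map.** The sets $L_n(p)$ are nonempty, compact, convex and decreasing in $n$. Hence
$$M(p):=\bigcap_{n\ge0}L_n(p)$$
is a nonempty compact convex subset of $L_g(p)$. An open set $U\supset M(p)$ contains some $L_n(p)$. For $p'$ near $p$ we then have $M(p')\subset L_n(p')\subset U$. Thus $M$ is u.c.

**Step 3. Minimality.** Let $x,x'\in M(p)$. For every $n$, both $\phi(x,w_n)$ and $\phi(x',w_n)$ lie in $[v_n(p),v_n(p)+1/n]$. Take a subsequence of $(w_n)$ that $\rho$-converges to $x'$. By (2), $\phi(x,x')=\phi(x',x')=0$. Exchanging $x$ and $x'$ gives $\rho(x,x')=0$.

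If $x\in M(p)$ and $\phi(z,x)\le0$, then (5) gives $g_n(p,z)\le g_n(p,x)\le0$ for all $n$, so $z\in M(p)$. Therefore
$$\{z\in S:\phi(z,x)\le0\}=M(p)=[x].$$
By Lemma 2.4(ii), $x$ is a minimal solution. □

To join solutions, we use the following scalar problems. Given $x_0\in S$, put
$$\gamma(x,t,z)=\max\big\{\phi(z,x)-t\rho(x,x_0),\ \phi(z,x_0)-(1-t)\rho(x,x_0)\big\}\tag{7}$$
for $x,z\in S$ and $t\in[0,1]$. This function is elementary in $z$, and (1) gives
$$\gamma(x,0,\cdot)=\phi(\cdot,x),\qquad\gamma(x,1,\cdot)=\phi(\cdot,x_0).\tag{8}$$
If $F$ is inf-compact and the functions $\phi(\cdot,y)$ are quasiconvex, then (2) shows that $\gamma$ is admissible with parameter $(x,t)\in(S,\rho)\times[0,1]$.

**Theorem 3.4.** *Let $K$ be solid, and let $F$ be quasi $\le^j$-convex, $j$-semicontinuous and inf-compact.*

- (i) *The set $\operatorname{wMin}_j(F,S)$ is nonempty and closed in $S$, and any two of its points lie in a compact connected subset of it.*
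- (ii) *If $F$ is $K_j$-continuous, or if $S$ is compact, then $\operatorname{wMin}_j(F,S)$ has trivial shape.*

**Proof. Step 1. Description of the solutions.** Write $W=\operatorname{wMin}_j(F,S)$ and, for $\varepsilon\ge0$,
$$W_\varepsilon=\{x\in S:\phi(z,x)\ge-\varepsilon\ \text{ for all }z\in S\}.$$
These sets are closed in $S$ by Lemma 2.5. By (1), $\phi(z,x)$ and $\phi(x,z)$ cannot both be negative. Hence $W=W_0$ by Lemma 2.4(iii). Every minimizer of a function satisfying (5) therefore belongs to $W$. In particular, $W$ is nonempty, since $\phi(\cdot,y)$ has a minimizer. Conversely, each $x\in W$ minimizes $\phi(\cdot,x)$.

**Step 2. Connectedness, and the continuous case.** Fix $x_0\in W$ and let $M(x,t)=\operatorname{argmin}_S\gamma(x,t,\cdot)$. This map is u.c. on $(W,\rho)\times[0,1]$, with nonempty compact convex values contained in $W$. By (8), $x\in M(x,0)$ and $x_0\in M(x,1)$. Lemma 2.10(i), applied to $M(x,\cdot)$, proves (i).

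If $F$ is $K_j$-continuous, Lemma 2.5 shows that $M$ is also u.c. for the norm topology on its domain. Then $W$ has trivial shape by Lemma 2.10(ii).

**Step 3. Regularization when $S$ is compact.** Without continuity, $\gamma$ need not depend continuously on $x$ in the norm topology, so we construct a replacement. Let $U\supset W$ be open. The compact sets $W_\varepsilon$ decrease to $W$, so we can fix $\varepsilon>0$ with $W_\varepsilon\subset U$.

By Lemma 2.5 and compactness, $W$ is covered by finitely many open balls $B(x_i,r_i)$, $1\le i\le m$, with $x_i\in W$ and
$$\phi(x_i,x)<\varepsilon\qquad\text{for }x\in S\cap B(x_i,2r_i).$$
Let $R=\max_{i,k}\rho(x_i,x_k)$. Choose continuous functions $\theta_i:X\to[0,R]$ equal to $0$ on $B(x_i,r_i)$ and to $R$ outside $B(x_i,2r_i)$. For $x\in W$ and $y\in S$, put
$$b_x(y)=\max_i\big(\phi(x_i,y)-\theta_i(x)\big).$$
Then $|b_x-\phi(x_1,\cdot)|\le R$, and $b_x$ depends continuously on $x$ for the uniform distance.

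If $x\in W\cap B(x_k,r_k)$, we claim that
$$\phi(x_k,y)\le b_x(y)\le\phi(x,y)+\varepsilon\qquad\text{for all }y\in S.\tag{9}$$
The first inequality holds because $\theta_k(x)=0$. If $x\in B(x_i,2r_i)$, the $i$th term defining $b_x(y)$ is at most $\phi(x,y)+\varepsilon$ by (1). Any other term equals $\phi(x_i,y)-R$, which is at most $\phi(x_k,y)\le\phi(x,y)+\varepsilon$. This proves (9).

For $(x,t)\in W\times[0,1]$, define
$$g(x,t,z)=\sup_{y\in S}\big(\phi(z,y)-(1-t)b_x(y)-t\phi(x_1,y)\big).$$
By (1) and the choice $y=x_1$, we have $g(x,1,z)=\phi(z,x_1)$. Hence $|g(x,t,z)-\phi(z,x_1)|\le R$, and $g$ is finite. As a function of $z$, it is lower semicontinuous, quasiconvex and satisfies (5). It is continuous in $(x,t)$, uniformly in $z$. Thus $g$ is admissible, and
$$N(x,t):=\operatorname{argmin}_Sg(x,t,\cdot)$$
is u.c. with nonempty compact convex values contained in $W$. Also, $x_1\in N(x,1)$.

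**Step 4. The homotopy.** Let $x\in W\cap B(x_k,r_k)$ and $z\in N(x,0)$. By (9),
$$\phi(z,x)-\varepsilon\le\phi(z,x)-b_x(x)\le g(x,0,z)\le g(x,0,x_k)\le0.$$
So the convex set $D_x=\{z\in S:\phi(z,x)\le\varepsilon\}$ contains both $x$ and $N(x,0)$. Moreover, $D_x\subset W_\varepsilon\subset U$, since for $z\in D_x$ and $z'\in S$,
$$\phi(z',z)\ge\phi(z',x)-\phi(z,x)\ge-\varepsilon.$$

Define $M(x,0)=\operatorname{conv}(\{x\}\cup N(x,0))$ and $M(x,t)=N(x,t)$ for $t>0$. The values of $M$ are nonempty compact convex subsets of $U$, and $M$ is u.c. wherever $t>0$. Any open neighbourhood of $M(x,0)$ contains a convex open one. The latter contains $x'$ and $N(x',t')$, hence $M(x',t')$, for $(x',t')$ near $(x,0)$. Thus $M$ is u.c., and Lemma 2.10(ii) finishes the proof. □

Theorem 3.4 improves both the assumptions and the conclusion of [13, Theorems 3.9 and 3.11]. It also contains Theorems 3.10 and 3.12 of that paper, because under their hypotheses the minimal and weak minimal solutions coincide [13, Lemmas 3.3 and 3.4]. Our main result does not require this coincidence.

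**Theorem 3.5.** *Let $K$ be closed, let $F$ be inf-compact, and assume (A) or (B).*

- (i) *The set $\operatorname{Min}_j(F,S)$ is nonempty, and any two of its points lie in a compact connected subset of it. In particular, it is connected.*
- (ii) *If $F$ is $K_j$-continuous, then $\operatorname{Min}_j(F,S)$ has trivial shape, and the family of minimal values*
$$\mathcal V=\{F(x)+K_j:x\in\operatorname{Min}_j(F,S)\}$$
*is contractible for the Hausdorff distance.*
- (iii) *If $F$ is $K_j$-continuous and $x\mapsto F(x)+K_j$ is injective on $\operatorname{Min}_j(F,S)$, then $\operatorname{Min}_j(F,S)$ is contractible.*

**Proof.** Write $E=\operatorname{Min}_j(F,S)$.

**Step 1. Existence.** Fix $y\in S$ and apply Proposition 3.3 with a one-point parameter space and $g=\phi(\cdot,y)-1$. This gives $E\ne\emptyset$.

If $x\in E$ and $\phi(z,x)\le0$, then $\phi(x,z)\le0$ by minimality, and both numbers vanish by (1). Hence
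$$\min_S\phi(\cdot,x)=0,\qquad\{z\in S:\phi(z,x)\le0\}=[x]\subset E\qquad(x\in E).\tag{10}$$

**Step 2. A set-valued contraction.** Fix $x_0\in E$, let $P=(E,\rho)\times[0,1]$, and take $\gamma$ from (7). The function
$$g(x,t,z)=\gamma(x,t,z)-m_\gamma(x,t)-t(1-t)$$
is admissible on $P\times S$ and elementary in $z$, and $m_g(x,t)=-t(1-t)$. By (8) and (10),
$$L_g(x,0)=[x],\qquad L_g(x,1)=[x_0].$$
On the open subset $E\times(0,1)$ of $P$, let $M$ be given by Proposition 3.3. For $t\in\{0,1\}$, put $M(x,t)=L_g(x,t)$.

The extended map is u.c. at the added points as well. Indeed, $L_g$ is u.c., and $M\subset L_g$ everywhere, with equality at those points. Every value of $M$ is a compact convex set of the form $[z]$ with $z\in E$.

**Step 3. Connectedness and shape.** By Lemma 2.10(i), $M(\{x\}\times[0,1])$ is a compact connected subset of $E$ containing $x$ and $x_0$. This proves (i).

From now on, let $F$ be $K_j$-continuous. By Lemma 2.5, $M$ is u.c. also when $E$ carries the norm topology. Lemma 2.10(ii) shows that $E$ has trivial shape.

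By Lemma 2.4(ii), $\rho(x,y)=0$ if and only if $F(x)+K_j=F(y)+K_j$. Under the assumption of (iii), $M$ is therefore single-valued. It is then a continuous contraction of $E$ to $x_0$.

**Step 4. Minimal values.** The last equivalence identifies $\mathcal V$ with the metric quotient of $(E,\rho)$. Let $d_H$ denote the Hausdorff distance on $\mathcal V$. If $K$ is not solid, then $d_H=\rho$ by the definition of $\xi$. If $K$ is solid, then $\rho\le\ell d_H$ by (3), and $d_H\le\|e\|\rho$ by Lemma 2.4(iii). So the two metrics are equivalent.

Each $M(p)$ is a single class and thus defines a point $H(p)\in\mathcal V$. Given $z\in M(p)$ and $\varepsilon>0$, the set $\{z'\in S:\rho(z',z)<\varepsilon\}$ is open by Lemma 2.5 and contains $M(p)$. It therefore contains $M(p')$ for $p'$ near $p$. Hence $H:P\to\mathcal V$ is continuous.

In particular, $H(x,t)=H(x',t)$ whenever $\rho(x,x')=0$. So $H$ induces a continuous map $\mathcal V\times[0,1]\to\mathcal V$, which is the identity at $t=0$ and constant at $t=1$. □

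For the setting of [13], we obtain the following statement.

**Corollary 3.6.** *Let $S$ be compact and convex. Let $F$ be $K_j$-continuous, $K_j$-compact valued and natural quasi $\le^j$-convex, with $(-K)$-convex values if $j=u$. If $K$ is closed, then $\operatorname{Min}_j(F,S)$ is connected and has trivial shape. If $K$ is solid, the same holds for $\operatorname{wMin}_j(F,S)$.*

For single-valued maps on a compact convex set and $K=\mathbb R^m_+$, case (B) of Theorem 3.5 gives the connectedness and contractibility theorems of [1, 2]. The results of [4] allow starshaped feasible sets and are not contained in ours. On the other hand, their strictness assumption excludes every problem having two equivalent minimal solutions, or a weak minimal solution that is not minimal.

We end with examples showing the limits of these results. A single-valued map $f$ is identified with $x\mapsto\{f(x)\}$, and the index $j$ is then omitted.

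**Example 3.7.** *Trivial shape cannot be improved to contractibility, and arcwise connectedness may fail, even for a linear objective.* Let
$$\Gamma=\{(t,t^2,\sin(1/t)):-1\le t<0\}\cup\big(\{(0,0)\}\times[-1,1]\big),$$
and take $S=\operatorname{conv}\Gamma$, $f(x)=(x_1,x_2)$ and $K=\mathbb R^2_+$. The set $S$ is compact, and $f(S)=\{(a,b):a^2\le b\le-a\}$. The points $(t,t^2)$, $-1\le t\le0$, are minimal in $f(S)$, and every other point is strictly dominated by one of them. By strict convexity of $t^2$, their preimage in $S$ is $\Gamma$. Thus $\operatorname{Min}(f,S)=\operatorname{wMin}(f,S)=\Gamma$, which is a closed topologist's sine curve.

**Example 3.8.** *Closedness of $K$ cannot be omitted from Theorem 3.5.* Let $f$ be the identity on
$$S=\operatorname{conv}\big(\{(t,t^2,1):-1\le t\le0\}\cup\{(0,0,0)\}\big),$$
and let $K=(\operatorname{int}\mathbb R^2_+\times\mathbb R)\cup(\{(0,0)\}\times\mathbb R_+)$. This cone is convex, solid and pointed. As above, no point with $x_2>x_1^2$ is minimal. A point with $x_2=x_1^2$ can be dominated only by a point with the same first two coordinates. Hence
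$$\operatorname{Min}(f,S)=\{(t,t^2,1):-1\le t<0\}\cup\{(0,0,0)\},$$
which is disconnected.

**Example 3.9.** *In (B), semistrictness cannot be omitted, and continuity cannot be weakened to semicontinuity.* Let $K=\mathbb R^2_+$. The first fact is known from [19]. For instance, on $S=[0,3]$ the map
$$f(x)=\big(x,\,-\min\{x,1\}-\max\{x-2,0\}\big)$$
has continuous quasiconvex components, and $\operatorname{Min}(f,S)=[0,1]\cup(2,3]$.

For the second fact, take $S=[0,1]^2$ and
$$f_1(x)=\begin{cases}x_2&\text{if }x_1=0,\\2+x_1&\text{if }x_1>0,\end{cases}\qquad f_2(x)=-\sqrt{x_1x_2}.$$
Both components are lower semicontinuous, quasiconvex and semistrictly quasiconvex. However, $\operatorname{Min}(f,S)=\{(0,0)\}\cup\big((0,1]\times\{1\}\big)$ is disconnected.

**Example 3.10.** *For $j=u$, convexity of the values cannot be omitted from (N).* Take $S=[0,3]$, $K=\mathbb R^2_+$ and
$$F(x)=\{(3x,2-x),\ (2-x,3x)\}.$$
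This map is continuous and satisfies Definition 2.2(i) for $j=u$ with $\lambda=t$. Adding coordinates shows that $F(x)\le^uF(0)$ forces $x=0$. The relation $F(x)\le^uF(3)$ forces $2-x\le-1$, that is, $x=3$. On the other hand, $F(0)\ll^uF(1)$. So both $\operatorname{Min}_u(F,S)$ and $\operatorname{wMin}_u(F,S)$ contain $0$ and $3$ but not $1$.

**Example 3.11.** *In contrast with Theorem 3.4(ii), compactness of $S$ cannot replace continuity in Theorem 3.5(ii), even for a convex objective.* Consider the compact convex set
$$T=\{(p,\tau)\in[0,1]^2\times[0,1]:p_1^2\le\tau p_2\}$$
and its projection $D=\{p\in[0,1]^2:p_1^2\le p_2\}$. The function $h(p)=\min\{\tau:(p,\tau)\in T\}$ is convex on $D$, with $h(0)=0$ and $h(p)=p_1^2/p_2$ elsewhere. Put $\omega(\tau)=(\cos2\pi\tau,\sin2\pi\tau)$ and, with $|\cdot|$ the Euclidean norm,
$$Q=\operatorname{conv}\{(p,\omega(\tau),|p|^2+\tau):(p,\tau)\in T\}\subset\mathbb R^5.$$
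Let $S$ be the projection of the compact set $Q$ onto the first four coordinates. The function $q(p,w)=\min\{r:(p,w,r)\in Q\}$ is convex and lower semicontinuous on $S$. Hence $f(p,w)=(p,-p,q(p,w))$ satisfies (A) for $K=\mathbb R^5_+$.

A point $(p,w)\in S$ is minimal exactly when it minimizes $q$ among the points of $S$ with the same $p$. Write $(p,w,r)\in Q$ as a convex combination, with positive weights, of points corresponding to $(p^i,\tau_i)\in T$. Then $r\ge|p|^2+h(p)$. By strict convexity of $|\cdot|^2$, equality holds exactly when all $p^i=p$ and all $\tau_i=h(p)$. Therefore
$$\operatorname{Min}(f,S)=\{(p,\omega(h(p))):p\in D\}.$$
On the boundary of $D$, the map $\omega\circ h$ equals $(1,0)$ along the arcs $p_1=0$ and $p_2=p_1^2$, and it goes once round the unit circle along $p_2=1$. Its restriction to this boundary is thus continuous and has degree $\pm1$. So $\operatorname{Min}(f,S)$ contains a loop that is not null-homotopic in the open neighbourhood $\{(p,w):w\ne0\}$. The set is connected by Theorem 3.5(i), but it does not have trivial shape.

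## References

[1] J. Benoist: *Connectedness of the efficient set for strictly quasiconcave sets*, J. Optim. Theory Appl. 96 (1998) 627–654.

[2] J. Benoist: *Contractibility of the efficient set in strictly quasiconcave vector maximization*, J. Optim. Theory Appl. 110 (2001) 325–336.

[3] A. Cellina: *Approximation of set valued functions and fixed point theorems*, Ann. Mat. Pura Appl. 82 (1969) 17–24.

[4] B. Chen, Y. Han: *Contractibility of the solution sets for set optimization problems*, arXiv:2311.15185 (2023).

[5] A. Göpfert, H. Riahi, C. Tammer, C. Zălinescu: *Variational Methods in Partially Ordered Spaces*, CMS Books in Mathematics 17, Springer, New York (2003).

[6] Y. Han: *Connectedness of the approximate solution sets for set optimization problems*, Optimization 71 (2022) 4819–4834.

[7] Y. Han: *Cone sequential compactness, weak minimal point sets, and applications to set optimization problems*, arXiv:2612.31957 (2026).

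[8] Y. Han, S. H. Wang, N. J. Huang: *Arcwise connectedness of the solution sets for set optimization problems*, Oper. Res. Lett. 47 (2019) 168–172.

[9] S. Helbig: *On the connectedness of the set of weakly efficient points of a vector optimization problem in locally convex spaces*, J. Optim. Theory Appl. 65 (1990) 257–270.

[10] E. Hernández, L. Rodríguez-Marín: *Nonconvex scalarization in set optimization with set-valued maps*, J. Math. Anal. Appl. 325 (2007) 1–18.

[11] N. Q. Huy, N. D. Yen: *Contractibility of the solution sets in strictly quasiconcave vector maximization on noncompact domains*, J. Optim. Theory Appl. 124 (2005) 615–635.

[12] D. M. Hyman: *On decreasing sequences of compact absolute retracts*, Fund. Math. 64 (1969) 91–97.

[13] B. Jiménez: *Connectedness in set optimization via a nonlinear scalarization*, Minimax Theory Appl. 9 (2024) 325–339.

[14] D. Kuroiwa: *Convexity for set-valued maps*, Appl. Math. Lett. 9 (1996) 97–101.

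[15] D. T. Luc: *Contractibility of efficient point sets in normed spaces*, Nonlinear Anal. 15 (1990) 527–535.

[16] B. Peleg: *Topological properties of the efficient point set*, Proc. Amer. Math. Soc. 35 (1972) 531–536.

[17] N. Popovici: *Explicitly quasiconvex set-valued optimization*, J. Global Optim. 38 (2007) 103–118.

[18] T. Tanaka: *Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions*, J. Optim. Theory Appl. 81 (1994) 355–377.

[19] A. R. Warburton: *Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives*, J. Optim. Theory Appl. 40 (1983) 537–557.
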